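\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{Universality of Real Log Canonical Threshold of Tensor Decomposition and its Application to Bayesian Rank Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian generalization error and the marginal likelihood of CP tensor decomposition are governed by its real log canonical threshold (RLCT). For matrices, the RLCT is an explicit function of the sizes and the ranks. We prove that tensors with three slices are already universal. For every real polynomial map $f$ with a zero, there is a true tensor whose decompositions have exactly the singularities of $f$. Its RLCT is that of $\|f\|^2$ plus an explicit half-integer, with the same multiplicity, and this persists with any number of redundant components in sufficiently large formats. We also prove that adding components can lower the RLCT. In the large sample limit, the marginal likelihood can select nearly $4/3$ times the true rank. Unless the RLCT is saturated, it selects less than three times the true rank for every nonzero true tensor.
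\end{abstract}

\section{Introduction}

CP decomposition expresses a three-way array as a sum of rank-one terms \cite{KB}. We consider the statistical model
\begin{equation}\label{model}
p(X|w)\propto\exp\Bigl(-\frac12\|X-A\circ B\circ C\|^2\Bigr),\qquad
A\circ B\circ C=\sum_{h=1}^H a_h\otimes b_h\otimes c_h .
\end{equation}
Here $X\in\R^{I\times J\times K}$, the parameter is $w=(A,B,C)$, and $a_h,b_h,c_h$ are the columns of $A,B,C$. The data $X_1,\dots,X_n$ are drawn independently from the distribution $q$ of this form whose mean is a true tensor $T_0$ of real rank $H_0$.

The model is singular. For $H\ge H_0$, its Bayesian generalization error $G_n$ and marginal likelihood $Z_n(H)$ satisfy \cite{W}
\begin{align}
\mathbb E[G_n]&=\lambda(H)/n+o(1/n),\label{gen}\\
-\log Z_n(H)&=-\sum_{i}\log q(X_i)+\lambda(H)\log n-(m(H)-1)\log\log n+O_p(1),\label{free}
\end{align}
where $\lambda(H)$ is the real log canonical threshold (RLCT) and $m(H)$ is its multiplicity.

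Values or bounds of the RLCT are known, for example, for mixtures \cite{YaW}, nonnegative matrix factorization \cite{HW}, and reduced rank regression \cite{AW}. The last result is a complete answer for matrices: the RLCT is a half-integer determined by the sizes and the ranks, and it never decreases with $H$. For the model \eqref{model}, Yoshida and Watanabe \cite{YW} gave an upper bound in terms of $I,J,K,H,H_0$ that is valid for every true tensor, and asked for tighter ones. In discussing their experiments, they also suggested that a growing set of decompositions may lower the RLCT.

This leaves two questions. Which RLCTs occur as the true tensor varies? And does the smallest correct model have the smallest RLCT, as is needed for \eqref{free} to select the true rank? We show that every polynomial singularity occurs, already for $I=3$. We show that the second answer is negative, and we bound the resulting error in the selected rank for all true tensors.

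The first result is a universality theorem in the sense of Mn\"ev \cite{Mn} and Vakil \cite{Va}. The closest earlier works are those of Shitov \cite{Sh} and of Schaefer and \v{S}tefankovi\v{c} \cite{SS}, who encode the solvability of polynomial equations in tensor rank. The latter also give a universality statement for sets of decompositions with prescribed rank-one matrices (see \cite[A26]{SCM} for a pointer to its corrected form). These results concern solution sets, which do not determine the RLCT: $t=0$ and $t^2=0$ have the same solutions. They also use an unbounded number of slices, a limitation raised by Koiran \cite{Ko}. We control all decompositions, together with the order of vanishing of the error around them, using three slices.

Section 2 states the results, Section 3 proves them, and Section 4 discusses their tightness.

\section{Settings and Main Result}

We write $F\sim G$ if $c_1F\le G\le c_2F$ for positive constants $c_1,c_2$.

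\begin{definition}[RLCT and multiplicity]
Let $D\ge0$ be a nonzero polynomial and let $D(w)=0$. For a small ball $O$ around $w$, let $-\lambda_w$ be the largest pole of $\zeta(z)=\int_O D^z$, and let $m_w$ be its order. Equivalently \cite{W,Lin},
\[
\operatorname{vol}\bigl(O\cap\{D\le\epsilon^2\}\bigr)\sim\epsilon^{2\lambda_w}\bigl(\log(1/\epsilon)\bigr)^{m_w-1}\qquad(\epsilon\to0).
\]
By resolution of singularities, only finitely many pairs $(\lambda_w,m_w)$ occur. The RLCT $\lambda(D)$ is the least $\lambda_w$. The multiplicity $m(D)$ is the largest $m_w$ among the points attaining it.
\end{definition}

The Kullback--Leibler divergence of the model \eqref{model} is $D_H/2$, where
\[
D_H(w)=\|A\circ B\circ C-T_0\|^2 .
\]
A zero of $D_H$ is called a decomposition of length $H$. For $H\ge H_0$ we put $\lambda(H)=\lambda(D_H)$ and $m(H)=m(D_H)$. We assume that the prior is smooth and positive on a cube and zero outside it, and that the interior of the cube contains a point attaining $(\lambda(H),m(H))$. Every sufficiently large cube qualifies. Then \eqref{gen} and \eqref{free} hold.

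\begin{theorem}[Main Theorem]\label{main}
Let $f$ be a nonzero real polynomial map on $\R^p$ that has a real zero. There are integers $J_0,K_0,H_0$ and a tensor $T_0\in\R^{3\times J_0\times K_0}$ of rank $H_0$ with the following properties. Let $I\ge3$, $J\ge J_0$, $K\ge K_0$, and regard $T_0$ as an $I\times J\times K$ tensor by adding zeros.
\begin{enumerate}[(a)]
\item The decompositions of length $H_0$, up to reordering the terms and rescaling their factors, correspond bijectively to the real zeros of $f$. Near a decomposition corresponding to $t^*$, there are analytic coordinates
\[
(t,y,z)\in\R^p\times\R^{H_0(I+J+K-2)-p}\times\R^{2H_0},
\]
with the decomposition at $(t^*,0,0)$, in which
\[
D_{H_0}\sim\|f(t)\|^2+\|y\|^2 .
\]
\item Suppose that $H=H_0$, or that $H>H_0$, $J>H_0+I$ and $K>H_0(I+J-2)+I(H-H_0)$. Then $m(H)=m(\|f\|^2)$ and
\[
\lambda(H)=\frac{H_0(I+J+K-2)+I(H-H_0)-p}{2}+\lambda(\|f\|^2).
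\]
\end{enumerate}
\end{theorem}

Thus knowing the RLCT of tensor decomposition at all true tensors with three slices would give the RLCT of every model whose divergence is comparable to a sum of squares of polynomials.

\begin{corollary}
For all positive integers $u,v,m$, there is a true tensor with $I=3$ such that $\lambda(H_0)\in u/v+\mathbb Z$ and $m(H_0)=m$.
\end{corollary}

\begin{proof}
Take $f=\prod_{i=1}^m\|t^{(i)}\|^{2v}$ with $t^{(i)}\in\R^{4u}$. Polar coordinates show that $f^2$ has RLCT $u/v$ and multiplicity $m$. Choose $I+J+K$ even.
\end{proof}

Now let the rank be selected by maximizing $Z_n(H)$ over $H\le H_{\max}$, where $H_{\max}\ge H_0$. For $H<H_0$, the divergence is bounded below on the support of the prior, so these models are exponentially unlikely. By \eqref{free}, with probability tending to one, the selected rank is a minimizer $\hat H$ of $\lambda(H)$ on $H_0\le H\le H_{\max}$.

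\begin{theorem}[Rank selection]\label{select}
\leavevmode
\begin{enumerate}[(a)]
\item For every true tensor $T_0\neq0$, if $\lambda(\hat H)<IJK/2$, then
\[
\hat H\le\frac{I+J+K-2}{\max\{I,J,K\}}\,H_0<3H_0 .
\]
The hypothesis holds whenever $H_0(I+J+K-2)<IJK$.
\item Let $k,d\ge1$, $s=kd$ and $N=2s+d$. Let $o_1,o_2,o_3$ be a basis of $\R^3$, let $o_4=-o_1-o_2-o_3$, and put
\[
T_0=\sum_{i=1}^4o_i\otimes P_iQ_i^{\top}\in\R^{3\times N\times N},\qquad P_i,Q_i\in\R^{N\times s}.
\]
For almost every $(P,Q)$,
\[
\lambda(H)>\lambda(4s)\qquad\text{whenever }H_0\le H<4s-288k^3 .
\]
On a nonempty open set of $(P,Q)$, we have $H_0\le3s+6d$.
\end{enumerate}
\end{theorem}

The tensors in (b) are the block term tensors of \cite{DL}. Take $k\ge7$, $d$ large and $H_{\max}\ge4s$. On a set of $(P,Q)$ of positive measure, the marginal likelihood is then inconsistent for the rank. Moreover, the model with $4s$ components has asymptotically smaller generalization error than the model of the true rank. Letting $d$ and then $k$ grow, the lower bound for $\hat H/H_0$ tends to $4/3$.

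\section{Proof of the Main Theorem}

\subsection{Preliminary}

We use the following standard properties \cite{W,Lin}.

\begin{lemma}\label{basic}
Let $D=\|F\|^2$ with $F$ analytic and $F(w)=0$.
\begin{enumerate}[(a)]
\item (Invariance) The pair $(\lambda_w,m_w)$ is unchanged by analytic changes of coordinates, by adding unused variables, and by replacing $D$ with $D'\sim D$.
\item (Sum) Adding $y^2$ for a new variable $y$ adds $1/2$ to $\lambda_w$ and preserves $m_w$.
\item (Inequality) If $F$ vanishes on a submanifold $\cN\ni w$, then
$\operatorname{rank}dF(w)\le2\lambda_w\le\operatorname{codim}\cN$.
\end{enumerate}
\end{lemma}

Let $\Vol_{H,R}(\epsilon)$ be the volume of the set of $w$ with entries in $[-R,R]$ and $D_H(w)\le\epsilon^2$. For every large $R$,
\begin{equation}\label{vol}
\Vol_{H,R}(\epsilon)\sim\epsilon^{2\lambda(H)}\bigl(\log(1/\epsilon)\bigr)^{m(H)-1}.
\end{equation}
Restricting $a_H$ to a ball of radius proportional to $\epsilon$ gives
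\begin{equation}\label{lower}
\Vol_{H,R}(\epsilon)\ge c\,\epsilon^I\Vol_{H-1,R}(\epsilon/2).
\end{equation}
The rescalings of a decomposition of length $H_0$ form a manifold of dimension $2H_0$. So Lemma \ref{basic}(c) and \eqref{lower} give
\begin{equation}\label{upper}
2\lambda(H)\le H_0(I+J+K-2)+I(H-H_0).
\end{equation}

Let $W\subset\R^I\otimes\R^J$ be the span of the $K$ slices of $T_0$. Matrices $a_h\otimes b_h$ can be completed to a decomposition exactly when their span contains $W$. In a decomposition of length $H_0$ they are linearly independent, so they determine $C$. The same holds for the other two modes.

Subsections \ref{rigid} and \ref{true} construct a suitable space $W$, and subsection \ref{red} treats redundant components. The two theorems are proved in subsections \ref{pf1} and \ref{pf2}.

\subsection{Preparing Rigid Spaces of Matrices}\label{rigid}

Put $\cA=\R^3$. For a rank-one matrix $r=a\otimes b\in\cA\otimes\cB$, we call the projective point $[a]$ its \emph{position}. The tangent space of the rank-one matrices at $r$ is $\cT_r=\cA\otimes b+a\otimes\cB$. For a subspace $G\subset\cA\otimes\cB$ and $a\ne0$, put
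\[
G(a)=\{b: a\otimes b\in G\},\qquad \cT(a)=\cA\otimes G(a)+a\otimes\cB .
\]
We call $G$ \emph{rigid} if
\[
\bigcap_{i=1}^3\bigl(G+\cT(a_i)\bigr)=G\quad\text{for every basis }a_1,a_2,a_3\text{ of }\cA .
\]
If the spaces $G_h\subset\cA\otimes\cB_h$ are rigid, so is $\bigoplus G_h\subset\cA\otimes\bigoplus\cB_h$.

Rigid spaces come from the classical operation of prolongation (see \cite{SiS}). We write $S^j\cA$ for the symmetric tensors of order $j$, and $a^j$ for $a^{\otimes j}$.

\begin{lemma}\label{prolong}
Let $M$ be a vector space. Let $\Phi(a,v)$ be a system of polynomials, each linear in $v\in M$ and homogeneous of degree at most $4$ in $a\in\cA$. There is a subspace $\cB\subset S^4\cA\otimes M$ such that $G=(\cA\otimes\cB)\cap(S^5\cA\otimes M)$ has the following properties.
\begin{enumerate}[(a)]
\item $G(a)=\{a^4\otimes v:\Phi(a,v)=0\}$ for $a\neq0$.
\item Let $0\ne a^5\otimes v\in G$ and $\dot b\in\cB$. If $\dot a\otimes(a^4\otimes v)+a\otimes\dot b\in G$, then $\dot b$ is the derivative of $a^4\otimes v$ in a direction $(\dot a,\dot v)\in\ker d\Phi(a,v)$.
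\item $G$ is rigid.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply each equation by all monomials in $a$ that raise its degree to $4$. This changes neither the zeros with $a\neq0$ nor $\ker d\Phi$ at those zeros. Each equation is now a linear functional evaluated at $a^4\otimes v$. Let $\cB$ be the common kernel of these functionals.

If $a\ne0$ and $a\otimes b\in S^5\cA\otimes M$, then $b=a^4\otimes v$ for some $v$. This proves (a). Next, with $\partial$ denoting the derivative in the direction $\dot a$,
\begin{equation}\label{leibniz}
\dot a\otimes a^4\otimes v+a\otimes\dot b=\partial(a^5)\otimes v+a\otimes\bigl(\dot b-\partial(a^4)\otimes v\bigr).
\end{equation}
If the left side is symmetric, so is the last term, and hence $\dot b=\partial(a^4)\otimes v+a^4\otimes\dot v$ for some $\dot v$. The condition $\dot b\in\cB$ then says that $(\dot a,\dot v)\in\ker d\Phi$. This proves (b).

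For (c), let $x\in G+\cT(a_i)$ for $i=1,2,3$, and antisymmetrize $x$ in its first two factors. By (a) and \eqref{leibniz}, the result lies in $(a_i\wedge\cA)\otimes S^3\cA\otimes M$ for each $i$. Since $\bigcap_i(a_i\wedge\cA)=0$, it vanishes. So $x$ is symmetric in all five factors, and $x\in G$.
\end{proof}

Adjoining rank-one slices to a tensor is a familiar device \cite{Ha,Sh}. The next lemma places an arbitrary subspace in the span of such slices, without enlarging $\cA$ and without creating any other rank-one matrices or tangent directions. A prime refers to the enlarged spaces.

\begin{lemma}\label{grid}
Let $G\subset\cA\otimes\cB$ be rigid, and suppose that the positions of its rank-one elements lie in a bounded part of the affine plane $\{(1,*,*)\}$. Let $\cB_*\subset\cB$ and $F_0\subset G\cap(\cA\otimes\cB_*)$ be subspaces. Then there are a space $\cB'=\cB\oplus E$ and linearly independent rank-one matrices $u_1,\dots,u_q\in\cA\otimes(\cB_*\oplus E)$, with span $F$, such that $G'=G+F$ satisfies the following.
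\begin{enumerate}[(a)]
\item $F\cap(\cA\otimes\cB)=F_0$.
\item The rank-one elements of $G'$ are those of $G$ and the nonzero multiples of the $u_j$.
\item $G'\cap\cT'_r=G\cap\cT_r$ for rank-one $r\in G$, and $G'\cap\cT'_{u_j}=\R u_j$.
\item $G'$ is rigid.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $F_0=\R x_0$ with $x_0\ne0$. Take the sixteen points $g=(1,n_0+i,j)$, $0\le i,j\le3$, with $n_0$ so large that $G(g)=0$ for all of them. This grid is the transversal intersection of two quartics, each a product of four lines. Lemma \ref{prolong}, applied to these quartics with $M=\R$, gives a space $E$ and a rigid $G_E\subset\cA\otimes E$. Its rank-one elements are the multiples of the $g^5$, and transversality gives
\begin{equation}\label{trans}
\dot a\otimes g^4+g\otimes\dot e\in G_E\ \Longrightarrow\ \dot a\in\R g,\quad\dot e\in\R g^4 .
\end{equation}

The space $G_E$ is the annihilator of the products of the two quartics with linear forms, so its dimension is $21-6=15$. The fifteen monomials in two variables of degree at most $3$ in each and total degree at most $5$ are independent on the grid. Hence the $g^5$ span $G_E$ and satisfy exactly one linear relation. It is the Cayley--Bacharach relation
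\[
\sum_g\omega_g\,g^5=0,\qquad\omega_g=(-1)^{i+j}\binom3i\binom3j .
\]
Since the points $g$ span $\cA$, we can write $x_0=\sum_g\omega_g\,g\otimes b_g$ with $b_g\in\cB_*$. Put
\[
u_g=g\otimes(b_g+g^4).
\]
A combination of the $u_g$ has zero $E$-part only if its coefficients are $c\,\omega_g$, and it then equals $cx_0$. This proves independence and (a). It also gives $G'\cap(\cA\otimes\cB)=G$.

A rank-one element of $G'$ with zero $E$-part therefore lies in $G$. Otherwise its $E$-part is $cg^5$ for some $g$. Subtracting $cu_g$ leaves an element of $G\cap(g\otimes\cB)=0$. This proves (b).

Now suppose that $x\in\cT'(a)$ has its $E$-part in $G_E$. If $[a]$ is off the grid, that part has the form $a\otimes e$, so it vanishes and $x\in\cT(a)$. If $a=g$, then \eqref{trans} gives $x\in\R u_g+g\otimes\cB$. For $x\in G'$, these two statements give (c).

For (d), let $a_1,a_2,a_3$ be a basis, and let $x_i\in\cT'(a_i)$ be congruent to one another modulo $G'$. Their $E$-parts lie in $G_E$ because $G_E$ is rigid. After subtracting multiples of the $u_g$, we thus have $x_i\in\cT(a_i)$. They are now congruent modulo $G$, so they lie in $G$.

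For general $F_0$, repeat the construction along a basis of $F_0$, with a new grid and a new summand of $E$ each time. Properties (b)--(d) pass through each step. A nontrivial combination of all the new matrices with zero $E$-part is a nontrivial combination of that basis, which gives independence and (a).
\end{proof}

\subsection{Preparing the True Tensor}\label{true}

We first simplify $f$. For each arithmetic operation used to evaluate $f$, introduce a variable $t_k$ and an equation $t_k-\alpha\beta$, where $\alpha,\beta$ are affine in the earlier variables. For each output variable, add the equation $t_k-0\cdot0$. The equations $y$ of the first kind, together with the original variables, form a coordinate system. In it, the sum of squares of all the equations is locally comparable to $\|f\|^2+\|y\|^2$. It therefore suffices to prove the theorem for a system
\[
f_h(t)=t_{k(h)}-\alpha_h(t)\beta_h(t),\qquad h=4,\dots,\ell,
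\]
where $\alpha_h,\beta_h$ are affine and do not involve $t_{k(h)}$.

Let $\cZ_h=\{f_h=0\}$ for $h\ge4$, which is a smooth graph. Put $\cZ_1=\cZ_2=\cZ_3=\R^p$ and $\cZ=\bigcap\cZ_h$. Let $M=\R^{1+p}$, with coordinates $v_0,\dots,v_p$, and extend $\alpha_h,\beta_h$ to linear forms on $M$ by identifying $t$ with $(1,t)$. Let $\xi_0,\xi_1,\xi_2$ be the coordinates on $\cA$. We define $G_h\subset\cA\otimes\cB_h$ by Lemma \ref{prolong}.

For $h\le3$, take $o_1=(1,0,0)$, $o_2=(1,1,0)$, $o_3=(1,0,1)$ and $\Phi_h=(a\wedge o_h)\otimes v$. Then $\cB_h=o_h^4\otimes M$ and $G_h=o_h^5\otimes M$. Put $o_h(t)=o_h$.

For $h\ge4$, use the coordinates
\[
\pi_0=\xi_0+(\xi_1-3h\xi_0),\qquad\pi_1=\xi_2,\qquad\pi_2=\xi_0-(\xi_1-3h\xi_0),
\]
and let $\Phi_h$ consist of
\begin{equation}\label{circle}
(\pi_0\pi_2-\pi_1^2)v,\quad\pi_0\alpha_h(v)-\pi_1v_0,\quad\pi_1\alpha_h(v)-\pi_2v_0,\quad\pi_0v_{k(h)}-\pi_1\beta_h(v).
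\end{equation}
The first equation confines positions to the unit circle centered at $(3h,0)$ in the plane $\xi_0=1$. For $v=(1,t)$ and $a\neq0$, the last three equations are equivalent to
\[
(\pi_0:\pi_1:\pi_2)=(1:\alpha_h(t):\alpha_h(t)^2),\qquad t\in\cZ_h,
\]
and they imply the first. Their differentials are independent there, as one sees from the variables $\pi_1,\pi_2,v_{k(h)}$. Let $o_h(t)$ be this point, normalized by $\xi_0=1$.

In both cases, the rank-one elements $a^5\otimes v\in G_h$ with $v_0\ne0$ form the manifold
\[
\cN_h=\{c\,\rho_h(t):c\ne0,\ t\in\cZ_h\},\qquad\rho_h(t)=o_h(t)^5\otimes(1,t).
\]
Put $\cB=\bigoplus\cB_h$ and $G=\bigoplus G_h$, which is rigid. The three points and the circles are pairwise disjoint, so each rank-one element of $G$ lies in a single $G_h$. Disjointness and Lemma \ref{prolong}(b) also show that
\begin{equation}\label{tangent}
G\cap\cT_r\text{ is the tangent space of }\cN_h\text{ at }r,\qquad r\in\cN_h .
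\end{equation}

Contracting the $h$-th component with $\xi_0^5$ gives a linear map $G\to M$. Let $\mu_h$ be its zeroth coordinate, and let $\sigma:G\to M$ be the sum of these $\ell$ maps. Then
\[
\sigma(\rho_h(t))=(1,t),\qquad\mu_{h'}(\rho_h(t))=\delta_{hh'},
\]
and $\sigma$ vanishes on no rank-one element of $G$. For $i\le3$, define a functional $\psi_i$ on $\cB$ by $o_i^4\otimes v\mapsto v_0$ on $\cB_i$ and by zero on the other summands. For $x\in G$ we have
\begin{equation}\label{psi}
(1\otimes\psi_i)x=\mu_i(x)\,o_i .
\end{equation}

We may therefore apply Lemma \ref{grid} with
\[
F_0=\ker\sigma\cap\bigcap_h\ker\mu_h,\qquad\cB_*=\bigcap_{i\le3}\ker\psi_i .
\]
Extend $\psi_i$ by zero on $E$. Extend $\sigma$ and $\mu_h$ to $G'$ by zero on $F$, which is consistent because $F\cap G=F_0$. Then \eqref{psi} holds on $G'$. Define
\[
W=\ker(\sigma:G'\to M).
\]
The map $(\mu_1,\dots,\mu_\ell)$ on $W$ has kernel $F$, and its image lies in the hyperplane of vectors with sum zero. The differences $\rho_h(t)-\rho_1(t)$, for any $t\in\cZ$, show that the image is this whole hyperplane. Hence $\dim W=q+\ell-1$.

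Let $T_0$ be a tensor whose slices form a basis of $W$. Put $J_0=\dim\cB'$, $K_0=q+\ell-1$ and $H_0=q+\ell$.

\begin{lemma}\label{all}
The tensor $T_0$ has rank $H_0$. Up to order and nonzero factors, the matrices $a_h\otimes b_h$ of its decompositions of length $H_0$ are exactly the lists
\begin{equation}\label{list}
\rho_1(t),\dots,\rho_\ell(t),u_1,\dots,u_q,\qquad t\in\cZ .
\end{equation}
\end{lemma}

\begin{proof}
For $t\in\cZ$, the list \eqref{list} is a basis of $L_t=\sigma^{-1}(\R(1,t))\supset W$. By Lemma \ref{grid}(b) and the description of $\cN_h$, every rank-one element of $L_t$ is a multiple of a member of the list. It remains to show that any $L\supset W$ generated by at most $H_0$ rank-one matrices is some $L_t$. Note that $\dim L/W\le1$.

Suppose that $L\not\subset G'$, so that $L\cap G'=W$. The generators outside $W$ lie outside $G'$, and after rescaling they are congruent modulo $W$. By rigidity, their vectors $a_h$ lie in a two-dimensional subspace $\Lambda\subset\cA$. The generators inside $W$ are multiples of the $u_j$, which $1\otimes\psi_i$ annihilates. By \eqref{psi},
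\[
o_i\in(1\otimes\psi_i)W\subset\Lambda\qquad(i=1,2,3).
\]
This contradicts the independence of $o_1,o_2,o_3$.

Thus $L\subset G'$. For each $h$, the functional $\mu_h$ is nonzero on $W$, so it is nonzero on some generator. That generator is a multiple of $\rho_h(t^{(h)})$ with $t^{(h)}\in\cZ_h$. Since $\dim\sigma(L)\le1$, all the $t^{(h)}$ are equal to a single $t\in\cZ$, and $L=L_t$.
\end{proof}

\subsection{Preparing for Redundant Components}\label{red}

The next lemma holds for every true tensor and every format.

\begin{lemma}\label{remove}
Let $H>H_0$, and let $k\le\min\{H,IJ\}$ be an integer with $kK>2\lambda(H)$.
\begin{enumerate}[(a)]
\item $\lambda(H)\ge\lambda(H-1)+1/2$.
\item If $J\ge k+I$, then $\lambda(H)=\lambda(H-1)+I/2$ and $m(H)=m(H-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the $IJ\times k$ matrix with columns $r_h=a_h\otimes b_h$, $h\le k$. Put $\eta=\kappa\epsilon$, where $\kappa\ge1$ is a constant to be chosen. We divide the set measured by $\Vol_{H,R}(\epsilon)$ into two parts.

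On the first part, the least singular value of $\Gamma$ is at least $\eta$. Fix all parameters except $Y=(c_1,\dots,c_k)^\top$, and put $\mathcal E(\delta)=\{Y:\|\Gamma Y\|\le\delta\}$. If the resulting section contains a point $Y_0$, it is contained in $Y_0+\mathcal E(2\epsilon)$. On the other hand, every point of $Y_0+\mathcal E(\eta)$ has entries bounded by $R+1$ and satisfies $D_H\le(2\eta)^2$. By Fubini's theorem and \eqref{vol}, for small $\epsilon$ the first part has volume at most
\[
(2/\kappa)^{kK}\Vol_{H,R+1}(2\kappa\epsilon)\le c\,\kappa^{2\lambda(H)-kK}\Vol_{H,R}(\epsilon),
\]
with $c$ independent of $\kappa$. Fix $\kappa$ so large that this is at most half of $\Vol_{H,R}(\epsilon)$.

On the second part there are $j\le k$ and coefficients $|\gamma_h|\le1$, depending only on $(A,B)$, such that
\[
\Bigl\|r_j-\sum_{h\le k,\,h\ne j}\gamma_hr_h\Bigr\|\le\sqrt k\,\eta .
\]
For fixed $(A,B)$, the substitution $c_h\mapsto c_h+\gamma_hc_j$ $(h\le k,\ h\ne j)$ preserves volume. After it, the $H-1$ terms other than the $j$-th have entries bounded by $2R$ and approximate $T_0$ within $c\epsilon$. This last condition does not involve $(a_j,b_j)$. Therefore
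\begin{equation}\label{elim}
\Vol_{H,R}(\epsilon)\le c\,\chi(\epsilon)\Vol_{H-1,2R}(c\epsilon),
\end{equation}
where $\chi(\epsilon)$ is the supremum, over spaces $L$ spanned by at most $k-1$ rank-one matrices, of the volume of
\[
\{(a,b)\in[-R,R]^{I+J}:\operatorname{dist}(a\otimes b,L)\le c\epsilon\}.
\]

Since $\dim L<IJ$, this set lies in $\{|a^\top Sb|\le c\epsilon\}$ for a matrix $S$ of norm one. For fixed $b$, its volume in $a$ is $O(\min\{1,\epsilon/\|Sb\|\})$. Also $\|Sb\|\ge I^{-1/2}|e^\top b|$ for some unit vector $e$. Thus $\chi(\epsilon)=O(\epsilon\log(1/\epsilon))$, and \eqref{elim} gives (a).

If $J\ge k+I$, let $\bar b$ be the projection of $b$ onto an $(I+1)$-dimensional space orthogonal to the second factors of the generators of $L$. On the set above, $\|a\|\,\|\bar b\|\le c\epsilon$. As $\|\bar b\|^{-I}$ is locally integrable, $\chi(\epsilon)=O(\epsilon^I)$. Now \eqref{elim} and \eqref{lower} give (b).
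\end{proof}

\subsection{Proof of Main Theorem}\label{pf1}

\begin{proof}
We begin with the format $3\times J_0\times K_0$. Lemma \ref{all} gives the bijection in (a). Put $\cN_{\ell+j}=\R u_j\setminus\{0\}$, $\theta=(A,B)$ and $r_h=a_h\otimes b_h$. We work near a decomposition, ordered so that $r_h\in\cN_h$ for all $h$.

\medskip\noindent(step.1) Eliminating $C$.\\
Let $L$ be the span of the $r_h$, and put $L'=W+\R r_1$. Both have dimension $H_0$ nearby. Let $P_L,P_{L'}$ be the orthogonal projections onto them. The least squares solution $C(\theta)$ is analytic, and
\[
D_{H_0}\sim\|C-C(\theta)\|^2+\|(1-P_L)T_0\|^2 .
\]
Since $r_1\in L$,
\[
\|(1-P_L)T_0\|^2\sim\|(1-P_L)P_{L'}\|^2=\|(1-P_{L'})P_L\|^2\sim\sum_h\operatorname{dist}(r_h,L')^2 .
\]
The middle equality holds because both sides equal $H_0-\operatorname{tr}(P_LP_{L'})$.

Extend $\sigma$ linearly to $\cA\otimes\cB'$, let $\nu$ be its zeroth coordinate, and let $\tau$ be the quotient map by $G'$. The linear map $x\mapsto(\tau,\sigma)\bigl(x-\nu(x)r_1/\nu(r_1)\bigr)$ depends continuously on $\theta$ and has kernel $L'$. So the last sum is comparable to $\|\Theta_1\|^2+\|\Theta_2\|^2$, where
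\[
e_h=r_h-\frac{\nu(r_h)}{\nu(r_1)}r_1,\qquad\Theta_1=(\tau e_h)_h,\qquad\Theta_2=(\sigma e_h)_h .
\]

\medskip\noindent(step.2) Reducing to a submanifold.\\
The map $\Theta_1$ vanishes on the manifold $\cN=\{\theta:r_h\in\cN_h\text{ for all }h\}$. At the base point, a vector in $\ker d\Theta_1$ satisfies
\[
\tau\dot r_h=\frac{\nu(r_h)}{\nu(r_1)}\,\tau\dot r_1\qquad\text{for all }h .
\]
The three elements $\dot r_i/\nu(r_i)\in\cT'(o_i)$, $i\le3$, are then congruent modulo $G'$. Rigidity gives $\tau\dot r_1=0$, and so $\dot r_h\in G'$ for every $h$. By \eqref{tangent} and Lemma \ref{grid}(c), the vector is tangent to $\cN$.

Hence, in analytic coordinates $(x,y')$ with $\cN=\{y'=0\}$, we have $\|\Theta_1\|\sim\|y'\|$. As $\Theta_2(x,y')=\Theta_2(x,0)+O(\|y'\|)$, it follows that
\[
\|\Theta_1\|^2+\|\Theta_2\|^2\sim\|y'\|^2+\|\Theta_2(x,0)\|^2 .
\]

\medskip\noindent(step.3) Recovering $f$.\\
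A point of $\cN$ is given by points $t^{(h)}\in\cZ_h$, $h\le\ell$, and by $2H_0$ scale factors $z$. On $\cN$ we have $\sigma e_h=\nu(r_h)(0,t^{(h)}-t^{(1)})$ for $h\le\ell$, and $\sigma e_h=0$ for $h>\ell$.

Put $t=t^{(1)}$, and $y^{(h)}=t^{(h)}-t$ for $h=2,3$. For $4\le h\le\ell$, let $y^{(h)}$ consist of the entries of $t^{(h)}-t$ other than the $k(h)$-th. Since $\cZ_h$ is a graph, $t$, the $y^{(h)}$ and $z$ are coordinates on $\cN$. The omitted entry is
\[
(\alpha_h\beta_h)(t^{(h)})-t_{k(h)}=-f_h(t)+O(\|y^{(h)}\|).
\]
Thus $\|\Theta_2(x,0)\|^2\sim\|f(t)\|^2+\sum_h\|y^{(h)}\|^2$. Collecting $C-C(\theta)$, $y'$ and the $y^{(h)}$ into $y$ proves (a) in this format. The number of $y$-variables follows by counting all parameters.

\medskip\noindent(step.4) Enlarging the format and the model.\\
Adding a zero slice in the first mode adds $H_0$ variables $x_h$ and the term $\|\sum_hx_h\,b_h\otimes c_h\|^2$. The $b_h\otimes c_h$ are independent at every decomposition of length $H_0$, so this term is locally comparable to $\sum_hx_h^2$. The other modes are treated in the same way. This proves (a) in every format, and Lemma \ref{basic} gives (b) for $H=H_0$.

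For $H>H_0$, the hypothesis on $K$ and \eqref{upper} give $2\lambda(H')<(H_0+1)K$ for all $H_0<H'\le H$. Applying Lemma \ref{remove}(b) with $k=H_0+1$ to each such $H'$ completes the proof.
\end{proof}

\subsection{Proof of the Theorem on Rank Selection}\label{pf2}

\begin{proof}[Proof of Theorem \ref{select}(a)]
By symmetry, assume that $K$ is the largest size. There is nothing to prove if $\hat H=H_0$. Otherwise put $k=\min\{\hat H,IJ\}$. Since $\lambda(\hat H)\le\lambda(\hat H-1)$, Lemma \ref{remove}(a) forces $kK\le2\lambda(\hat H)<IJK$. Hence $k=\hat H$, and by \eqref{upper},
\[
\hat HK\le2\lambda(H_0)\le H_0(I+J+K-2).
\]
The last assertion of (a) also follows from \eqref{upper}.
\end{proof}

For part (b) we use two published facts.
\begin{enumerate}[(F1)]
\item A generic complex $3\times2s\times2s$ tensor has rank $3s$ \cite{St}.
\item For every $k\ge1$, there are four $k$-dimensional subspaces of $\R^{2k+1}$ such that the only linear maps preserving each of them are the scalars. This is the indecomposable quadruple of dimension $(2k+1;k,k,k,k)$ in the four subspace problem \cite{GP,Br}.
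\end{enumerate}

\begin{proof}[Proof of Theorem \ref{select}(b)]
Let $V_i$ and $V_i'$ be the column spaces of $P_i$ and $Q_i$. Put
\[
L_0=\sum_io_i\otimes V_i,\qquad U=\sum_io_i\otimes(V_i\otimes\R^N+\R^N\otimes V_i').
\]
Then $U$ is the image of the derivative of $(P,Q)\mapsto T_0$. We will use that $\sum_io_i\otimes x_i=0$ holds exactly when $x_1=x_2=x_3=x_4$.

\medskip\noindent(step.1) Generic dimensions.\\
Write $\R^N=\R^{2s}\oplus\Delta$. We claim that, for almost every $(P,Q)$,
\begin{equation}\label{generic}
\dim L_0=4s,\quad\dim U=4s(2N-s),\quad U\cap(\cA\otimes\R^N\otimes\Delta)=L_0\otimes\Delta .
\end{equation}
The first two values are always upper bounds, and $L_0\otimes\Delta\subset U$ always holds. The dimensions of $L_0$, $U$ and $U+\cA\otimes\R^N\otimes\Delta$ are ranks of polynomial matrices. So one example suffices.

Choose $\beta_i,\gamma_i\in\R^2$ such that the four matrices $\beta_i^\perp\otimes\gamma_i^\perp$ are independent. Take $P_i=\beta_i\otimes1_s$ and $Q_i=\gamma_i\otimes1_s$, followed by $d$ zero rows, where $1_s$ is the identity matrix. The four spaces $V_i\otimes\R^{2s}+\R^{2s}\otimes V_i'$ have dimension $3s^2$ and zero common intersection. So $U$ contains the whole corner $\cA\otimes\R^{2s}\otimes\R^{2s}$, of dimension $12s^2$. Also $\bigcap V_i=\bigcap V_i'=0$. Thus $U$ is the direct sum of the corner, $L_0\otimes\Delta$ and $\sum_io_i\otimes\Delta\otimes V_i'$, and the last two have dimension $4sd$ each. This gives \eqref{generic}.

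\medskip\noindent(step.2) The true rank.\\
In the example, the corner of $T_0$ consists of $s$ diagonal copies of a $3\times2\times2$ tensor. Every hyperplane of real $2\times2$ matrices is spanned by three rank-one matrices, so the corner has rank at most $3s$. By step.1, the map from $(P,Q)$ to the corner is a submersion there, and its image contains a neighborhood $O$ of this corner.

By (F1), the map $(A,B,C)\mapsto A\circ B\circ C$ with $3s$ terms in the corner format is a submersion on a dense set of real parameters. Hence $O$ contains a nonempty open set of tensors of real rank at most $3s$. Each of the $2d$ slices outside the corner has rank at most $3$. So $H_0\le3s+6d$ on a nonempty open set of $(P,Q)$.

\medskip\noindent(step.3) A normal form for the $V_i$.\\
The property in (F2) is Zariski open. We can therefore choose such a quadruple $(V_i^0)$ with pairwise zero intersections and with no two-dimensional subspace meeting all four nontrivially. Indeed, two-dimensional subspaces form a family of dimension $4k-2$, and each of the four incidences has codimension $k$.

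The endomorphisms of the quadruple $(V_i^0\otimes\R^d)$ form a space of dimension $d^2$. Its orbit thus has dimension $N^2-d^2=4s(N-s)$, which is the dimension of the space of all quadruples. So its complex orbit is Zariski open. Real quadruples that are isomorphic over $\mathbb C$ are isomorphic over $\R$, because the maps between them form a linear space defined over $\R$. For almost every $P$, we may therefore identify
\[
\R^N=\R^{2k+1}\otimes\R^d,\qquad V_i=V_i^0\otimes\R^d
\]
in the second mode.

For any $d'$, every rank-one matrix in $\bigoplus_io_i\otimes(V_i^0\otimes\R^{d'})$ lies in a single summand. To see this, contract with a generic functional to reduce to $d'=1$. If $a\otimes b=\sum o_i\otimes v_i$ and $a=\sum\kappa_io_i$, then $v_i=\kappa_ib+b'$ for some $b'$. If $b,b'$ were independent, their span would meet all four $V_i^0$. So all $v_i$ are multiples of $b$, and only one can be nonzero.

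\medskip\noindent(step.4) Comparing the RLCTs.\\
We obtain decompositions of length $4s$ by choosing, for each $i$, any basis of $V_i$ for the $b_h$ and any nonzero multiples of $o_i$ for the $a_h$. They form a manifold of dimension $4s^2+4s$. By Lemma \ref{basic}(c) and \eqref{generic},
\begin{equation}\label{long}
2\lambda(4s)\le4s(2N+3)-4s^2-4s=\dim U+8s .
\end{equation}

For each $H$, the algebraic set $\{(P,Q,w):A\circ B\circ C=T_0\}$ is a finite union of manifolds. By Sard's theorem, almost every $(P,Q)$ is a regular value of the projection from all these manifolds, for all $H$. For such $(P,Q)$, the image of the derivative of $w\mapsto A\circ B\circ C$ contains $U$ at \emph{every} decomposition $w$. It also contains $L\otimes\Delta$, where $L$ is the span of the $a_h\otimes b_h$. By \eqref{generic} and Lemma \ref{basic}(c),
\begin{equation}\label{short}
2\lambda_w\ge\dim U+d\,\dim\bigl((L+L_0)/L_0\bigr).
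\end{equation}

Suppose that $\lambda(H)\le\lambda(4s)$, and choose $w$ with $\lambda_w=\lambda(H)$. By \eqref{long} and \eqref{short}, $L$ lies in the span of $L_0$ and at most $8k$ further elements of $\cA\otimes\R^{2k+1}\otimes\R^d$. These elements all lie in $\cA\otimes\R^{2k+1}\otimes E$ for a subspace $E\subset\R^d$ with
\[
\dim E\le8k\cdot3(2k+1)\le72k^2 .
\]
Pass to the quotient of the second mode by $\R^{2k+1}\otimes E$. By step.3, each $a_h\otimes b_h$ now lies in one summand of the image of $L_0$. The terms in the $i$-th summand must add up to the image of $o_i\otimes P_iQ_i^\top$, whose matrix factor has rank $k(d-\dim E)$. Hence
\[
H\ge4k(d-72k^2)=4s-288k^3. \qedhere
\]
\end{proof}

\section{Discussion}

\subsection{Tightness of the Results}

In the range of Theorem \ref{main}(b), the cost $I(H-H_0)/2$ of the redundant components equals the reduced rank regression term $m_2$ in the bound of \cite{YW}. The proof of this part did not use the special form of $T_0$, so in these formats it is the exact cost for every true tensor. All the arbitrary singularities come from the $H_0$ necessary components.

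Three slices are the fewest for which the Main Theorem can hold. The next proposition shows that two slices cannot realize $f(t)=t(t-1)$ or $f(t)=t^2$.

\begin{proposition}
Let $I=2$. If a decomposition of length $H_0$ is isolated up to rescaling, then it is unique up to order and rescaling, and $\lambda(H_0)=H_0(I+J+K-2)/2$.
\end{proposition}

\begin{proof}
Let $L$ be the span of the $r_h=a_h\otimes b_h$. No nonconstant curve of rank-one directions in $L$ passes through any $r_h$, since moving $r_h$ along it would give further decompositions. In particular, the $a_h$ are pairwise nonparallel. After a change of basis and rescaling, $a_h=(1,\tau_h)$ with distinct $\tau_h$.

If $\sum\kappa_hb_h=0$ with, say, $\kappa_1\ne0$, then
\[
\sum_h\kappa_h\frac{\tau_1-\tau}{\tau_h-\tau}\,r_h=(1,\tau)\otimes\sum_h\kappa_h\frac{\tau_1-\tau}{\tau_h-\tau}\,b_h
\]
is such a curve for $\tau$ near $\tau_1$. So the $b_h$ are independent, and by symmetry so are the $c_h$. It follows that $W=L$ and that its only rank-one elements are the multiples of the $r_h$. This gives uniqueness.

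If $\sum(\dot r_h\otimes c_h+r_h\otimes\dot c_h)=0$, then $\dot r_h\in L\cap\cT_{r_h}=\R r_h$ for each $h$. The kernel of the derivative thus consists of the rescalings, and Lemma \ref{basic}(c) gives the value of $\lambda(H_0)$.
\end{proof}

The true tensors of Theorems \ref{main} and \ref{select}(b) are structured, and we make no claim that a generic tensor of a given rank behaves in the same way. In particular, the results do not contradict the use of generic RLCTs in the singular BIC \cite{DP}.

\subsection{Future Study}

Theorem \ref{select} places the supremum of $\hat H/H_0$, over unsaturated cases, between $4/3$ and $3$. Its value remains open. Another problem is to express the RLCT for $I=2$ in terms of the Kronecker canonical form of the true tensor. By the Main Theorem, this is the last case in which one can expect an explicit formula covering all true tensors.

\section{Conclusion}

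Tensor decomposition with three slices realizes the singularities of every real polynomial system, with the same multiplicity and, up to an explicit shift, the same RLCT. Its RLCT can decrease when components are added. As a result, the marginal likelihood can overestimate the rank by a constant factor, and below saturation this factor is always less than three.

\end{document}
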